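\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\dnn}{\mathsf{dnn}}
\newcommand{\exc}{\mathsf{excess}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\DIS}{\mathsf{DIS}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\ucb}{\mathsf{ucb}}
\newcommand{\lcb}{\mathsf{lcb}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Active Learning with Neural Networks:\\ A Short Proof via Interpolation}
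\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Nowak (2022) bounded the number of labels that an active learner needs to train a neural network classifier when the conditional probability is smooth. Their analysis goes through version spaces, capacity bounds for networks, and uniform concentration. We give a short proof that uses none of these. The idea is to choose, from unlabeled data alone, a few locations from which every smooth function can be interpolated on most of the input distribution, and to average labels there. The analysis needs Taylor's theorem, Cramer's rule and the Chernoff--Hoeffding bounds. It also gives stronger conclusions. Under Tsybakov noise, the disagreement coefficient disappears from the label complexity. With abstention, the $\mathrm{polylog}(1/\eps)$ label complexity becomes independent of $\eps$, and no regression oracle is needed.
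\end{abstract}

\section{Introduction}

An active learner sees unlabeled examples and pays only for the labels it requests. \citet{ZN22} asked how many labels suffice when the output must be a neural network, and answered the question for smooth conditional probabilities. Their main theorem gives the minimax label complexity under Tsybakov noise, multiplied by logarithms and by the disagreement coefficient of the network class. A companion theorem shows that $\mathrm{polylog}(1/\eps)$ labels suffice, with no noise condition, if the classifier may abstain.

The two theorems have separate proofs. Each maintains a shrinking set of networks over many epochs, and so has to control empirical errors uniformly over all networks, as well as the region where the surviving networks disagree.

In this paper we deduce both theorems from one elementary estimate. With $\wt O(\Delta^{-2-d/\alpha})$ labels, an $\alpha$-smooth conditional probability on $[0,1]^d$ can be learned to within $\Delta$ at every point of a known set of probability $1-\eps$. This holds for every input distribution, and the number of labels does not depend on $\eps$. Any network that fits the estimate on that set is a good classifier, so no generalization bound is required.

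\subsection{Problem setting}

We use the model of \citet{ZN22}. Pairs $(x_t,y_t)\in\cX\times\{0,1\}$, with $\cX=[0,1]^d$, are drawn i.i.d. The learner sees $x_1,x_2,\dots$ in order, and decides on arrival whether to query each label. The marginal distribution $\mu$ of $x$ is arbitrary and unknown. Write $\eta(x)=\mathbb P(y=1\mid x)$ and $\err(h)=\mathbb P(h(x)\ne y)$. A real function $f$ defines the classifier $h_f=\ind(f\ge 1/2)$. The Bayes classifier is $h^\star=h_\eta$, and
\begin{equation}\label{eq:excess}
\exc(h):=\err(h)-\err(h^\star)=\int_{\{h\ne h^\star\}}|2\eta-1|\,d\mu .
\end{equation}

\paragraph{Smoothness.}
Fix an integer $\alpha\ge1$. Let $\cW$ be the unit ball of the Sobolev space $\cW^{\alpha,\infty}(\cX)$, that is, the continuous functions whose weak derivatives of orders $0,\dots,\alpha$ are essentially bounded by $1$. We assume $\eta\in\cW$ throughout. For $g\in\cW$, every derivative of order less than $\alpha$ is $1$-Lipschitz in the $\ell_1$ norm. Together with Taylor's theorem on the segment from $x'$ to $x$, this gives
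\begin{equation}\label{eq:taylor}
|g(x)-g(x')|\le\|x-x'\|_1
\qquad\text{and}\qquad
|g(x)-P_{x'}(x)|\le\|x-x'\|_1^{\alpha},
\end{equation}
where $P_{x'}$ is the Taylor polynomial of $g$ at $x'$ of degree $\alpha-1$. Let $p=\binom{d+\alpha-1}{d}$ be the dimension of the space of polynomials of degree less than $\alpha$.

\paragraph{Conventions.}
Networks are feedforward with activation $\relu(t)=\max\{t,0\}$. We take $\eps,\delta\in(0,1/2)$. As in \citet{ZN22}, the smoothness and noise parameters are known. Hidden constants, and the degrees hidden in $\mathrm{poly}(\cdot)$, may depend on these parameters and on $d$. The notation $\wt O$ also hides logarithmic factors.

\subsection{Contributions and paper organization}

Section~\ref{sec:noise} treats Tsybakov noise with exponent $\beta\ge0$. Let $\cH_\dnn$ be the class of network classifiers used by \citet{ZN22}.

\begin{theorem}[Informal]\label{thm:inf1}
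A classifier in $\cH_\dnn$ with excess error $O(\eps)$ can be learned from $\wt O\big(\eps^{-\frac{d+2\alpha}{\alpha+\alpha\beta}}\big)$ labels.
\end{theorem}

Their Theorem 1 has excess error $\wt O(\eps)$, and its label bound is ours multiplied by a disagreement coefficient $\theta_{\cH_\dnn}(\eps^{\beta/(1+\beta)})\ge1$. It therefore follows from Theorem~\ref{thm:inf1}, for all $d$, $\alpha$, $\beta$ and $\mu$.

Section~\ref{sec:abs} allows the classifier to abstain at cost $1/2-\gamma$, and assumes nothing about the noise.

\begin{theorem}[Informal]\label{thm:inf2}
A network classifier with Chow's excess error at most $\eps$ can be learned efficiently from $O\big(\gamma^{-2-d/\alpha}\log\frac1{\gamma\delta}\big)$ labels, a number independent of $\eps$.
\end{theorem}

This implies their Theorem 2, which uses $\mathrm{poly}(1/\gamma)\,\mathrm{polylog}(1/(\eps\delta))$ labels and a regression oracle.

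\paragraph{Technical contributions.}
The original proof of the first theorem uses a VC bound for ReLU networks, a localized uniform deviation inequality, a correction for approximation error, an induction over epochs, and properties of the disagreement coefficient. The original proof of the second uses pseudo dimension, uniform martingale concentration, a second disagreement coefficient, eluder dimension, and another induction. We replace all of this by one interpolation lemma (Lemma~\ref{lem:interp}) and one union bound over a grid (Proposition~\ref{prop:est}). The only result about networks that we cite is the approximation theorem that defines $\cH_\dnn$. Appendices~\ref{app:noise} and~\ref{app:abs} contain the complete proofs.

Both original theorems assert that an algorithm exists, and the simplification comes from choosing a different algorithm. The detailed version of the first theorem in \citet{ZN22} names their algorithm \textsf{NeuralCAL}. To cover that version too, Appendix~\ref{app:cal} verifies it by a compact form of the usual disagreement argument. Nothing else depends on that appendix. We do not analyze their abstention algorithm \textsf{NeuralCAL++}.

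\subsection{Additional related work}

The exponent in Theorem~\ref{thm:inf1} is due to \citet{LCK17}, who prove upper and lower bounds for a learner that may query any point, including points outside the support of $\mu$. For H\"older exponents at most one, \citet{SGJ19} simulate such queries from a stream by waiting for a point in a chosen cell and discarding rarely visited cells. We use the same device. For $\alpha\ge2$ it is not enough by itself, since the visited cells may form an arbitrary set, on which a fixed smoothing kernel or interpolation grid is unavailable. Lemma~\ref{lem:interp} handles this case.

Using points of one small cell as repeated queries also appears in \citet{HY15}, whose bounds for VC classes containing $h^\star$ avoid the disagreement coefficient. Other related pool-based methods rely on nearest neighbors \citep{NS21} or on experimental design for well-specified models \citep{GWZ22}. \citet{Sharma26} studies when a pool can replace membership queries for halfspaces. The results of \citet{ZN22} are also presented in the thesis of \citet{Zhu25}.

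Our tools are classical. Choosing nodes by maximizing a determinant is the construction of Fekete points and of barycentric spanners \citep{AK08}. Sampling a small core set and extrapolating through an approximately linear model is familiar from bandits \citep{LSW20}. The passage from uniform error to excess error is that of \citet{AT07}, and the networks in Section~\ref{sec:abs} compute the Lipschitz extension formula of \citet{McShane34}. Our contribution is to combine these tools into a proof of the two theorems.

\section{Label complexity under Tsybakov noise}\label{sec:noise}

Section~\ref{sec:prelim} recalls the noise condition and the network class. Section~\ref{sec:est} presents the estimator, and Section~\ref{sec:main} turns it into a network classifier.

\subsection{The noise condition and the network class}\label{sec:prelim}

\begin{definition}[Tsybakov noise]\label{def:tsy}
The distribution has Tsybakov noise with parameters $\beta\ge0$ and $c\ge1$ if $\mu(|\eta-1/2|\le\tau)\le c\,\tau^\beta$ for all $\tau>0$.
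\end{definition}

\begin{theorem}[{\citealp[Theorem 1]{Yarotsky17}}]\label{thm:yar}
For every $\kappa\in(0,1)$ there is a ReLU architecture with $O(\kappa^{-d/\alpha}\log(e/\kappa))$ parameters and depth $O(\log(e/\kappa))$ such that every $g\in\cW$ is within $\kappa$, uniformly on $\cX$, of a network with this architecture.
\end{theorem}

Put $\kappa=\eps^{1/(1+\beta)}$. Let $\cF_\dnn$ consist of all networks with the corresponding architecture, and let $\cH_\dnn=\{h_f:f\in\cF_\dnn\}$. This is exactly the class in \citet{ZN22}.

For comparison with their bound, we recall the disagreement coefficient \citep{Hanneke14}. Let $\DIS(\cH)$ be the set of points where two members of $\cH$ differ, and let $\cB_\cH(h,r)=\{h'\in\cH:\mu(h'\ne h)\le r\}$. Then
\[
\theta_\cH(r_0)=\max\Big\{1,\ \sup_{h\in\cH,\ r>r_0}\frac{\mu(\DIS(\cB_\cH(h,r)))}{r}\Big\}.
\]

\subsection{Estimation by interpolation}\label{sec:est}

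Every finite set, however irregular, contains a small subset from which smooth functions can be interpolated with bounded weights.

\begin{lemma}\label{lem:interp}
Let $Z\subseteq\cX$ be finite and let $u\in(0,1]$. From $Z$ and $u$ one can compute a subset $S\subseteq Z$ with $|S|\le p\lceil d\,u^{-1/\alpha}\rceil^d$ and weights $w_{z,s}$ such that, for all $z\in Z$ and $g\in\cW$,
\[
\sum_{s\in S}|w_{z,s}|\le p
\qquad\text{and}\qquad
\Big|g(z)-\sum_{s\in S}w_{z,s}\,g(s)\Big|\le(p+1)u .
\]
\end{lemma}

Algorithm~\ref{alg:est} cuts $\cX$ into cubes so small that $\eta$ varies by at most $u$ on each. A label from anywhere in a cube then serves as a label at its center. There are about $u^{-d}$ cubes, but the lemma lets us query only $O(u^{-d/\alpha})$ of them, all chosen among those that the stream visits often.

\begin{algorithm}[H]
\caption{Estimation by interpolation}\label{alg:est}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
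\begin{algorithmic}[1]
\REQUIRE Precision $\Delta\in(0,1]$, accuracy $\eps$, confidence $\delta$.
\STATE Set $u=\Delta/(5p)$, $K=\lceil d/u\rceil^d$, $k=\lceil u^{-2}\log(4K/\delta)\rceil$ and $n=\lceil 2kK/\eps\rceil$.
\STATE Partition $\cX$ into $K$ equal cubes, each of $\ell_1$-diameter at most $u$. Write $Q_z$ for the cube with center $z$.
\STATE Observe $n$ points without querying. Let $Z$ be the set of centers of cubes that receive at least $k$ of them.
\STATE Apply Lemma~\ref{lem:interp} to $Z$ and $u$, obtaining $S$ and $(w_{z,s})$.
\STATE Observe $4n$ more points. For each $s\in S$, query those that fall in $Q_s$, stopping after $k$ labels. Let $\bar y_s$ be the sum of these labels divided by $k$.
\STATE \textbf{Return} the set $G=\bigcup_{z\in Z}Q_z$ and the function $\wh\eta$ on $G$ that equals $\sum_{s\in S}w_{z,s}\,\bar y_s$ on $Q_z$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:est}
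Algorithm~\ref{alg:est} always queries $O\big(\Delta^{-2-d/\alpha}\log\frac1{\Delta\delta}\big)$ labels. With probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\mu(G)\ge1-\eps
\qquad\text{and}\qquad
|\wh\eta(x)-\eta(x)|\le\Delta\quad\text{for all }x\in G.
\end{equation}
\end{proposition}

\subsection{The network classifier and its guarantees}\label{sec:main}

\begin{theorem}\label{thm:noise}
Assume Tsybakov noise with parameters $\beta$ and $c$. Run Algorithm~\ref{alg:est} with $\Delta=\kappa/(2+2\beta)$. Choose any $f\in\cF_\dnn$ with $|f-\wh\eta|\le\kappa+\Delta$ on $G$, or an arbitrary $f\in\cF_\dnn$ if there is none. This procedure queries
\[
O\Big(\eps^{-\frac{d+2\alpha}{\alpha+\alpha\beta}}\,\log\frac1{\eps\delta}\Big)
\]
labels, and with probability at least $1-\delta$ the classifier $h_f\in\cH_\dnn$ satisfies $\exc(h_f)\le7c\,\eps$.
\end{theorem}

We make two comments on this bound.
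\begin{itemize}
\item \textbf{No disagreement coefficient.}
The removed factor can be as large as the whole gain of active learning. Suppose that $\mu$ is uniform and that $\cH$ contains the indicators of all slabs $\{t\le x^{(1)}\le t'\}$, where $x^{(1)}$ is the first coordinate. Two hidden units suffice for this: take $f=\frac12-\relu(t-x^{(1)})-\relu(x^{(1)}-t')$. Thin slabs cover $\cX$, so $\theta_\cH(r)=1/r$ for $r<1$. The extra factor is then $\eps^{-\beta/(1+\beta)}$, which brings the bound up to the passive rate of \citet{AT07}.
\item \textbf{No capacity control.}
The proof uses only that $\cF_\dnn$ contains a function within $\kappa$ of $\eta$. The same label bound holds for every larger class of networks.
\end{itemize}

\section{Learning with abstention: Constant label complexity}\label{sec:abs}

Fix $\gamma\in(0,1/2)$ and allow classifiers $h:\cX\to\{0,1,\bot\}$, where $\bot$ means abstention. Chow's excess error \citep{Chow70,PZ21} is
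\[
\exc_\gamma(h)=\mathbb P\big(h(x)\ne y,\ h(x)\ne\bot\big)+\big(\tfrac12-\gamma\big)\,\mu(h=\bot)-\err(h^\star).
\]
As \citet{ZN22b} observe, an interval of length $O(\gamma)$ around $\eta(x)$ is enough to act at $x$ with no excess error. We obtain such intervals from Algorithm~\ref{alg:est} with $\Delta=\gamma/4$. The set $Z$ is nonempty because $n\ge kK$. Define
\[
\lcb(x)=\max_{z\in Z}\{\wh\eta(z)-\|x-z\|_1\}-\Delta,
\qquad
\ucb(x)=\min_{z\in Z}\{\wh\eta(z)+\|x-z\|_1\}+\Delta,
\]
and
\[
\wh h(x)=
\begin{cases}
\bot & \text{if }\lcb(x)\ge\frac12-\gamma\text{ and }\ucb(x)\le\frac12+\gamma,\\
\ind(\lcb(x)\ge\frac12)&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:abs}
This procedure queries $O\big(\gamma^{-2-d/\alpha}\log\frac1{\gamma\delta}\big)$ labels and uses $\mathrm{poly}(\frac1\gamma)\cdot\frac1\eps\log\frac1\delta$ arithmetic operations. The functions $\lcb$ and $\ucb$ are ReLU networks with $O(\gamma^{-d})$ parameters. With probability at least $1-\delta$, we have $\exc_\gamma(\wh h)\le\eps$, and $\wh h$ abstains only at points where $|\eta-1/2|\le\gamma$.
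\end{theorem}

The theorem retains two further properties of the original result.
\begin{itemize}
\item \textbf{Proper abstention.}
The last assertion is proper abstention in the sense of \citet{ZN22b}. Under the Massart condition $\mu(|\eta-1/2|\le\gamma)=0$, the classifier almost never abstains, so its standard excess error is at most $\eps$.
\item \textbf{Efficiency.}
The operation count covers the entire procedure. The network weights are written down explicitly, with no regression oracle and no preprocessing of a network class.
\end{itemize}

\section{Discussion}

Both guarantees follow from estimating $\eta$ uniformly where the data lie. The queries of Algorithm~\ref{alg:est} never depend on the labels, so the worst-case gain over passive learning in this model comes from rebalancing the inputs. Two questions remain.
\begin{itemize}
\item \textbf{Unlabeled data.}
The procedure of Theorem~\ref{thm:noise} observes $\wt O(\eps^{-1}\kappa^{-2-d})$ points, whereas \textsf{NeuralCAL} observes $\wt O(\eps^{-1}\kappa^{-1-d/\alpha})$. Can an equally short argument give our label bound with the shorter stream?
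\item \textbf{Fitting a prescribed architecture.}
Like the original theorem under Tsybakov noise, Theorem~\ref{thm:noise} makes no claim about running time. Can gradient descent carry out its fitting step?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Audibert and Tsybakov(2007)]{AT07}
J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35(2):608--633, 2007.

\bibitem[Awerbuch and Kleinberg(2008)]{AK08}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1):97--114, 2008.

\bibitem[Bartlett et~al.(2019)]{BHLM19}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Boucheron et~al.(2005)]{BBL05}
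S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Chow(1970)]{Chow70}
C.~K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Transactions on Information Theory}, 16(1):41--46, 1970.

\bibitem[Dasgupta et~al.(2007)]{DHM07}
S.~Dasgupta, D.~Hsu, and C.~Monteleoni. A general agnostic active learning algorithm. In \emph{NeurIPS}, 2007.

\bibitem[Gentile et~al.(2022)]{GWZ22}
C.~Gentile, Z.~Wang, and T.~Zhang. Fast rates in pool-based batch active learning. arXiv:2202.05448, 2022.

\bibitem[Hanneke(2014)]{Hanneke14}
S.~Hanneke. Theory of disagreement-based active learning. \emph{Foundations and Trends in Machine Learning}, 7(2--3), 2014.

\bibitem[Hanneke and Yang(2015)]{HY15}
S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16:3487--3602, 2015.

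\bibitem[Lattimore et~al.(2020)]{LSW20}
T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.

\bibitem[Locatelli et~al.(2017)]{LCK17}
A.~Locatelli, A.~Carpentier, and S.~Kpotufe. Adaptivity to noise parameters in nonparametric active learning. In \emph{COLT}, 2017. arXiv:1703.05841.

\bibitem[McShane(1934)]{McShane34}
E.~J. McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40(12):837--842, 1934.

\bibitem[Ndjia Njike and Siebert(2021)]{NS21}
B.~Ndjia Njike and X.~Siebert. Nonparametric adaptive active learning under local smoothness condition. arXiv:2102.11077, 2021.

\bibitem[Puchkin and Zhivotovskiy(2021)]{PZ21}
N.~Puchkin and N.~Zhivotovskiy. Exponential savings in agnostic active learning through abstention. arXiv:2102.00451, 2021.

\bibitem[Sharma(2026)]{Sharma26}
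D.~Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

\bibitem[Shekhar et~al.(2019)]{SGJ19}
S.~Shekhar, M.~Ghavamzadeh, and T.~Javidi. Active learning for binary classification with abstention. arXiv:1906.00303, 2019.

\bibitem[Yarotsky(2017)]{Yarotsky17}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem[Zhu(2025)]{Zhu25}
Y.~Zhu. Interactive machine learning: From theory to scale. arXiv:2512.23924, 2025.

\bibitem[Zhu and Nowak(2022a)]{ZN22}
Y.~Zhu and R.~Nowak. Active learning with neural networks: Insights from nonparametric statistics. arXiv:2210.08367, 2022.

\bibitem[Zhu and Nowak(2022b)]{ZN22b}
Y.~Zhu and R.~Nowak. Efficient active learning with abstention. In \emph{NeurIPS}, 2022. arXiv:2204.00043.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:noise}}\label{app:noise}

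\subsection{Proof of Lemma~\ref{lem:interp}}

Partition $\cX$ into $\lceil d\,u^{-1/\alpha}\rceil^d$ equal cubical cells, each of $\ell_1$-diameter at most $u^{1/\alpha}$. We choose at most $p$ nodes in each cell, and interpolate each $z$ from the nodes of its own cell. All other weights are zero.

Let $Z'\ne\emptyset$ be the part of $Z$ in one cell. The polynomials of degree less than $\alpha$, restricted to $Z'$, form a space of some dimension $r$ with $1\le r\le p$. Take a basis $q_1,\dots,q_r$ and put $v(z)=(q_1(z),\dots,q_r(z))$. By linear independence, the vectors $v(z)$, $z\in Z'$, span $\mathbb R^r$. Choose nodes $s_1,\dots,s_r\in Z'$ maximizing $|\det(v(s_1),\dots,v(s_r))|$. The maximum is positive, so for each $z\in Z'$ we can write
\[
v(z)=\sum_{i=1}^r w_{z,s_i}\,v(s_i).
\]
By Cramer's rule, $w_{z,s_i}$ is the determinant with $z$ in place of $s_i$, divided by the chosen determinant. Hence $|w_{z,s_i}|\le1$, which proves the first claim.

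The display gives $P(z)=\sum_i w_{z,s_i}P(s_i)$ for every polynomial $P$ of degree less than $\alpha$. By \eqref{eq:taylor}, any $g\in\cW$ is within $u$ of such a $P$ on the cell. Therefore
\[
\Big|g(z)-\sum_i w_{z,s_i}g(s_i)\Big|
=\Big|(g-P)(z)-\sum_i w_{z,s_i}(g-P)(s_i)\Big|\le(1+p)u,
\]
which is the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:est}}

The number of labels is at most $k|S|=O\big(u^{-2-d/\alpha}\log(4K/\delta)\big)$, which is the stated bound.

By the Chernoff bound, a binomial variable with mean at least $2k$ is less than $k$ with probability at most $e^{-k/6}$. One with mean at most $k/2$ is at least $k$ with probability at most $e^{-k/6}$. For each of the $K$ cubes $Q_z$, consider three bad events.
\begin{enumerate}
\item[(a)] \emph{$\mu(Q_z)\ge\eps/K$, but $z\notin Z$.} The count in line 3 then has mean at least $2k$, so this event has probability at most $e^{-k/6}$.
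\item[(b)] \emph{$z\in Z$, but fewer than $k$ points fall in $Q_z$ in line 5.} If $n\mu(Q_z)\le k/2$, the first condition has probability at most $e^{-k/6}$. Otherwise $4n\mu(Q_z)>2k$, and the same bound holds for the second condition.
\item[(c)] \emph{$z\in S$ and $k$ labels are collected in $Q_z$, but $|\bar y_z-\eta(z)|>2u$.} Condition on all $5n$ unlabeled points. This determines $S$ and the queried points. The labels remain independent, and those in $Q_z$ have means within $u$ of $\eta(z)$ by \eqref{eq:taylor}. Hoeffding's inequality bounds the probability by $2e^{-2ku^2}$.
\end{enumerate}
Since $u^2\le1/6$, the probability that any bad event occurs is at most $4Ke^{-ku^2}\le\delta$.

Suppose none occurs. By (a), each cube outside $G$ has mass less than $\eps/K$, so $\mu(G)\ge1-\eps$. By (b) and (c), $|\bar y_s-\eta(s)|\le2u$ for all $s\in S$. For $z\in Z$ and $x\in Q_z$, Lemma~\ref{lem:interp} now gives
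\begin{align*}
|\wh\eta(x)-\eta(x)|
&\le\sum_{s}|w_{z,s}|\,|\bar y_s-\eta(s)|+\Big|\sum_s w_{z,s}\eta(s)-\eta(z)\Big|+|\eta(z)-\eta(x)|\\
&\le 2pu+(p+1)u+u\le 5pu=\Delta.
\end{align*}
This proves \eqref{eq:good}. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}

Since $\kappa^{-2-d/\alpha}=\eps^{-\frac{d+2\alpha}{\alpha+\alpha\beta}}$, the label bound follows from Proposition~\ref{prop:est}.

Suppose \eqref{eq:good} holds. Theorem~\ref{thm:yar} gives a member of $\cF_\dnn$ within $\kappa$ of $\eta$, hence within $\kappa+\Delta$ of $\wh\eta$ on $G$. An admissible $f$ therefore exists, and every admissible $f$ satisfies
\[
|f-\eta|\le\tau:=\kappa+2\Delta=\Big(1+\frac1{1+\beta}\Big)\kappa\qquad\text{on }G.
\]
If $x\in G$ and $h_f(x)\ne h^\star(x)$, then $1/2$ lies between $f(x)$ and $\eta(x)$, so $|\eta(x)-1/2|\le\tau$. By \eqref{eq:excess} and Definition~\ref{def:tsy},
\begin{equation}\label{eq:plugin}
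\exc(h_f)\le\mu(\cX\setminus G)+2c\,\tau^{1+\beta}.
\end{equation}
As $\tau^{1+\beta}\le e\,\kappa^{1+\beta}=e\,\eps$, the right side is at most $(1+2ec)\eps\le7c\,\eps$. \qed

\section{Proof of Theorem~\ref{thm:abs}}\label{app:abs}

The label bound follows from Proposition~\ref{prop:est}. Suppose \eqref{eq:good} holds. By \eqref{eq:taylor}, $|\eta(x)-\wh\eta(z)|\le\|x-z\|_1+\Delta$ for all $x\in\cX$ and $z\in Z$. Hence $\lcb\le\eta\le\ucb$ on all of $\cX$. For $x\in G$, using the center of the cube containing $x$ in both definitions gives
\[
\ucb(x)-\lcb(x)\le2u+2\Delta\le\gamma .
\]

If $\wh h$ abstains at $x$, then $|\eta(x)-1/2|\le\gamma$. The cost $1/2-\gamma$ is then at most the Bayes error $\min\{\eta(x),1-\eta(x)\}$.

If $\wh h$ does not abstain at $x\in G$, there are two cases. Either $\ucb(x)>1/2+\gamma$, and then $\eta(x)\ge\lcb(x)>1/2$. Or $\lcb(x)<1/2-\gamma$, and then $\eta(x)\le\ucb(x)<1/2$. In both cases $\wh h(x)=h^\star(x)$.

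The pointwise excess error is thus at most $0$ on $G$ and at most $1$ elsewhere, so $\exc_\gamma(\wh h)\le\eps$.

It remains to count parameters and operations. We have $t=\relu(t)-\relu(-t)$, $|t|=\relu(t)+\relu(-t)$ and $\min\{t,t'\}=t-\relu(t-t')$. A binary tree of minima therefore expresses each of $\ucb$ and $-\lcb$ as a ReLU network with $O(K)=O(\gamma^{-d})$ parameters. Each of the $5n=O\big(\gamma^{-d-2}\eps^{-1}\log\frac1{\gamma\delta}\big)$ stream points only has to be assigned to its cube. The construction in Lemma~\ref{lem:interp} takes $\mathrm{poly}(K)$ operations, by Gaussian elimination and exhaustive search over tuples of at most $p$ nodes. \qed

\section{\textsf{NeuralCAL} and its guarantees}\label{app:cal}

This appendix proves the guarantee of \citet{ZN22} for their own algorithm. The argument follows the usual disagreement analysis \citep{Hanneke14}. A single two-sided inequality, \eqref{eq:dev} below, makes a separate concentration step for the approximation error unnecessary.

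Let $\cH$ have VC dimension $V\ge1$, and put $a=\beta/(1+\beta)$. Set $T=V\eps^{-(2-a)}$, $M=\lceil\log_2T\rceil\ge2$ and $n_1=0$. For $2\le m\le M$ and a constant $C_0$, set
\[
n_m=2^{m-1},\qquad v_m=\frac{V\log(n_m)\log(M/\delta)}{n_m},\qquad \rho_m=C_0\,v_m^{1/(2-a)}.
\]
\textsf{NeuralCAL} starts from $\cH_1=\cH$. In epoch $m=1,\dots,M-1$ it observes $x_t$ for $n_m<t\le n_{m+1}$, and queries the points in $\DIS(\cH_m)$. Let $R_m(h)$ count the mistakes of $h$ on the queried points among the first $n_m$. The sets are updated by
\[
\cH_m=\Big\{h\in\cH_{m-1}:R_m(h)\le\min_{h'\in\cH_{m-1}}R_m(h')+n_m\rho_m\Big\},
\]
and the output is any member of $\cH_M$.

\begin{theorem}\label{thm:cal}
Assume Tsybakov noise with parameters $\beta$ and $c$, and suppose that some $\bar h\in\cH$ has $\exc(\bar h)\le2c\eps$. Let $C_0$ be sufficiently large in terms of $c$. With probability at least $1-\delta$, \textsf{NeuralCAL} returns a classifier with excess error $\wt O(\eps)$ after $\wt O\big(\theta_\cH(\eps^a)\,V\eps^{-2/(1+\beta)}\big)$ queries.
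\end{theorem}

For $\cH=\cH_\dnn$, such an $\bar h$ exists by Theorem~\ref{thm:yar} and \eqref{eq:plugin} with $G=\cX$ and $\tau=\kappa$. A ReLU architecture with $W$ parameters and depth $L$ has VC dimension $O(WL\log W)$ \citep{BHLM19}, so $V=\wt O(\kappa^{-d/\alpha})$. The label bound becomes $\wt O\big(\theta_{\cH_\dnn}(\eps^{\frac\beta{1+\beta}})\,\eps^{-\frac{d+2\alpha}{\alpha+\alpha\beta}}\big)$, as in \citet{ZN22}.

We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL05}. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Suppose a class of sets picks out at most $N$ subsets of any $2n$ points, and let $\xi=\log(8N/\delta')/n$. With probability at least $1-\delta'$, every set $A$ in the class satisfies $-2\sqrt{\xi P_n(A)}\le P(A)-P_n(A)\le2\sqrt{\xi P(A)}$. The left inequality implies $\sqrt{P_n(A)}\le\sqrt{P(A)}+2\sqrt\xi$, so
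\begin{equation}\label{eq:vc}
|P_n(A)-P(A)|\le2\sqrt{\xi P(A)}+4\xi .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Write $E(h)=\exc(h)$. Let $E_m(h)$ be the empirical error of $h$ minus that of $h^\star$ on all the first $n_m$ pairs, queried or not. Splitting according to whether $|\eta-1/2|\le\tau$ gives $\mu(h\ne h^\star)\le c\tau^\beta+E(h)/(2\tau)$. Taking $\tau=r^{1/(1+\beta)}$, we obtain for all $r>0$
\begin{equation}\label{eq:dist}
E(h)\le r\quad\Longrightarrow\quad\mu(h\ne h^\star)\le2c\,r^a .
\end{equation}

\emph{Concentration.}
We claim that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:dev}
|E_m(h)-E(h)|\le\tfrac14\max\{E(h),\rho_m\}\qquad\text{for all }h\in\cH\text{ and }2\le m\le M.
\end{equation}
As in \citet{DHM07}, write $E(h)$ and $E_m(h)$ as differences of the masses of the sets $\{h(x)\ne y=h^\star(x)\}$ and $\{h(x)=y\ne h^\star(x)\}$. Both sets have probability at most $\mu(h\ne h^\star)$. Apply \eqref{eq:vc} to these two classes for each $m$, with $\delta'=\delta/(4M)$. Sauer's lemma allows $N=(2n_m+1)^V$, so $\xi=O(v_m)$. Put $r=\max\{E(h),\rho_m\}$. For $C_0\ge1$ we have $v_m\le r^{2-a}/C_0$, and \eqref{eq:dist} gives
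\[
|E_m(h)-E(h)|\le C\big(r\sqrt{c/C_0}+r^{2-a}/C_0\big)
\]
with an absolute constant $C$. If $r\le8$, this is at most $r/4$ for large $C_0$. If $r>8$, then $|E_m(h)-E(h)|\le2<r/4$ in any case. This proves \eqref{eq:dev}, which we assume from now on.

\emph{Excess error.}
Since $n_m<T$, we have $v_m\ge\eps^{2-a}/2$. For $C_0\ge8c$ it follows that $\rho_m\ge4c\eps\ge2E(\bar h)$. Then \eqref{eq:dev} gives $E_m(\bar h)\le\frac34\rho_m$, and $E_m(h)\ge-\frac14\rho_m$ for all $h\in\cH$.

The members of $\cH_{m-1}$ agree on every unqueried point among the first $n_m$. Hence $R_m(h)-R_m(h')=n_m(E_m(h)-E_m(h'))$ for $h,h'\in\cH_{m-1}$. By induction, $\bar h\in\cH_m$ for every $m$. Each $h\in\cH_m$ therefore has $E_m(h)\le E_m(\bar h)+\rho_m\le\frac74\rho_m$, and so $E(h)\le3\rho_m$ by \eqref{eq:dev}. As $n_M\ge T/2$, the output has excess error at most $3\rho_M=\wt O(\eps)$.

\emph{Labels.}
For $m\ge2$, \eqref{eq:dist} and the triangle inequality give $\cH_m\subseteq\cB_\cH(\bar h,12c\rho_m^a)$. The radius exceeds $\eps^a$. The disagreement region $D_m$ of this ball is thus a nonrandom set of mass at most $12c\,\theta\rho_m^a$, where $\theta=\theta_\cH(\eps^a)$. The number of queries is at most $2+Y$, where
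\[
Y=\sum_{m=2}^{M-1}\ \sum_{n_m<t\le n_{m+1}}\ind(x_t\in D_m)
\]
is a sum of independent indicators. Since $n_m\rho_m^a$ increases with $m$,
\[
\mathbb EY\le12c\,\theta M\,n_M\rho_M^a=\wt O(\theta\,T\eps^a)=\wt O\big(\theta\,V\eps^{-2/(1+\beta)}\big).
\]
By the Chernoff bound, $Y\le2\,\mathbb EY+\log(2/\delta)$ with probability at least $1-\delta/2$. A union bound with \eqref{eq:dev} completes the proof.
\end{proof}

\end{document}
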